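# The Memory Cost of Deterministic Guarantees in Robust MCTS

Claude

*Autonomous unpublished manuscript*

## Abstract

Deterministic certificates for robust MDPs bound the contribution of every trajectory that a planner has not sampled. Computing them requires telling new trajectories from repeated ones, which existing planners do by storing the search tree. We ask how many simulations are needed when only $S$ bits can be stored. For an arbitrary uncertainty set, rectangular or not, we prove that memory times simulations is at least of order $\min_T\sum_{\omega\in T}1/p_\omega$. Here $p_\omega$ is the nominal probability of trajectory $\omega$, and $T$ ranges over the trees that certify the value with a slightly larger tolerance. This is the zero-error case of a law valid for all small failure probabilities. Up to constants and one logarithm, the best way to verify a policy is to collect one set of trajectories with certainty and test the rest statistically. For arbitrary stopping rules, including root-action certification, we bound memory times simulations from below by the effective resistance of the family of certificates. This strictly extends the sensitivity bound of Raz and Zhan for the random-query model. For homogeneous rectangular models we obtain the exact exponent of the number of simulations at every exponential memory budget.

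## 1 Introduction

A robust Markov decision process (RMDP) scores a policy by its worst expected return over a set of transition models (Iyengar, 2005; Nilim and El Ghaoui, 2005). Massas and Indelman (2026) showed that Monte Carlo Tree Search (MCTS) can bracket this score with certainty. Their planner, CAR-MCTS, draws trajectories from the nominal model and bounds the probability that any admissible model assigns to those not yet drawn.

Such a bound adds up the probabilities of *distinct* trajectories, so the tree also serves as a record of what has been counted. A confidence interval for a mean needs no such record. CAR-MCTS is reported to use little memory at a fixed simulation budget, but reaching a prescribed certificate width can take a tree that is exponential in the horizon.

This leads to our question: **can a planner forget its tree and still be certain, and at what price in simulations?**

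A planner could hash its trajectories, keep a sketch, or discard subtrees and rebuild them. A lower bound must cover all such schemes. The main difficulty is that a certificate with positive tolerance need not contain any particular trajectory. The planner may know that it has seen enough without knowing anything specific that it has seen.

**Contributions.**

- We determine the tradeoff between memory, simulations and failure probability for verifying a fixed policy, for every nominal model and uncertainty set. The bounds match up to constants, a constant factor in the tolerance, and a factor $\ln S$ on one term (Theorems 1 and 3).
- We prove a lower bound for every family of certificates in terms of its effective resistance (Theorem 2). It applies to root-action certification and improves the known zero-error bound in the random-query model.
- We give bounded-memory procedures for verification and for deterministic robust evaluation (Theorem 3).
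- We compute the exact memory–simulation exponent for homogeneous rectangular models (Theorem 4).

## 2 Related Work

Barenboim and Indelman (2023) introduced deterministic anytime bounds from sampled supports for nominal POMDPs. Massas and Indelman (2026) developed them for RMDPs. Neither work gives a memory lower bound. Powley et al. (2017) study memory-bounded MCTS without certificates.

The closest result is due to Raz and Zhan (2020). They prove that a machine which must be certain of having drawn all $n$ equally likely coupons needs $N(S+\log n)=\Omega(n^2)$, where $N$ is the number of draws. They deduce $N(S+\log n)=\Omega(ns)$ for zero-error computation of a Boolean function of sensitivity $s$ from random queries. These bounds count items that every successful run must see, and a certificate with positive tolerance may have none. Dinur (2024) proves a bounded-error analogue in terms of total influence. A constant-error bound cannot settle our question, because nominal evaluation is easy at constant error.

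Our proof combines two familiar ideas. One is to divide the information in a memory state among earlier inputs (Braverman et al., 2020; Brown et al., 2022). The other is sequential coupling controlled by relative entropy (Marton, 1986). The new step couples different time intervals of a single run, at all scales simultaneously. The resistance in Theorem 2 is the classical extremal length (Duffin, 1962), in the probabilistic form of Albin and Poggi-Corradini (2016).

## 3 Preliminaries

Consider an RMDP with finite state and action spaces, horizon $H$, and a fixed root. Until Section 5.2, a policy is fixed.

Let $\Omega$ be the set of trajectories with nominal probability $p_\omega>0$. Each admissible model induces a law $P$ on trajectories, and $\mathcal P$ denotes the set of these laws. As in the experiments of Massas and Indelman (2026), admissible models stay within the nominal support. Otherwise $\mathcal P$ is arbitrary. It is *history-rectangular* if nature chooses a transition row separately at each history, from a local uncertainty set.

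Each trajectory has a return $G(\omega)\in[0,1]$, and the robust value is

$$V(G)=\inf_{P\in\mathcal P}\sum_{\omega}P(\omega)G(\omega).$$

Every function $G$ is allowed. This corresponds to a tree-structured RMDP with rewards at the last stage.

For $D\subseteq\Omega$, write $p(D)=\sum_{\omega\in D}p_\omega$ and $\nu(D)=\sup_{P\in\mathcal P}P(D)$. We identify a sampled tree with its set of trajectories $T$. Its projected robust value is $V(G\mathbf 1_T)$, and

$$V(G\mathbf 1_T)\le V(G)\le V(G\mathbf 1_T)+\nu(\Omega\setminus T).\tag{1}$$

This is the last-stage form of the fixed-policy bound of Massas and Indelman (2026). Their cumulative missing mass is at least $\nu(\Omega\setminus T)$.

Entropy $\mathsf H$, mutual information $\mathsf I$ and relative entropy $\mathrm{KL}$ are in nats. The letter $C$ denotes an absolute constant.

## 4 Memory-Bounded Planning

### 4.1 Simulation Model

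An *$S$-bit machine*, with $S\ge1$, has at most $2^S$ states. One is the start state, and some are halting states that carry an output. From a non-halting state $m$, it samples $\omega$ and moves to $m'$ with probability $K(m;\omega,m')$, where

$$\sum_{m'}K(m;\omega,m')\le p_\omega.\tag{2}$$

Equality holds for rollouts of a fixed policy. The inequality will later allow the machine to choose actions.

The number $K(m;\omega,m')$ may depend arbitrarily on $p$ and $\mathcal P$, but it depends on $G$ only through $G(\omega)$. Thus the model is free and returns are learned by simulation. Everything kept between simulations, including counters, is charged to $S$.

We consider two tasks, for $0\le\delta\le2^{-8}$.

- An *$(\varepsilon,\delta)$-evaluator* outputs an interval of length at most $\varepsilon$ that, for every $G$, contains $V(G)$ with probability at least $1-\delta$.
- An *$(\varepsilon,\delta)$-verifier* accepts $G\equiv1$ with probability at least $5/6$. It accepts each $G$ with $V(G)<1-\varepsilon$ with probability at most $\delta$.

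A verifier confirms that a policy which never fails has worst-case failure probability at most $\varepsilon$. An evaluator yields a verifier by accepting when its interval contains $1$. The guarantee is *deterministic* when $\delta=0$.

### 4.2 Cost of a Sampled Support

For $T\subseteq\Omega$, define

$$\Lambda(T)=\sum_{\omega\in T}\frac1{p_\omega},\qquad \lambda(T)=\max_{\omega\in T}\frac1{p_\omega},\qquad \kappa_\varepsilon(T)=\min\{p(D):D\cap T=\emptyset,\ \nu(D)>\varepsilon\},$$

with $\lambda(\emptyset)=0$. The quantity $\kappa_\varepsilon(T)$ is the nominal probability of the least visible event outside $T$ that nature can make significant. Set

$$\Phi_\varepsilon(S,\delta)=\min_{T\subseteq\Omega}\left\{\frac{\Lambda(T)}S+\lambda(T)+\frac{\ln(1/\delta)}{\kappa_\varepsilon(T)}\right\}.\tag{3}$$

If $\nu(\Omega\setminus T)\le\varepsilon$, there is no such event. The last term is then zero, even for $\delta=0$.

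## 5 Memory–Simulation Guarantees

### 5.1 Fixed-Policy Guarantees

**Theorem 1 (Memory, simulations and confidence).** *Suppose an $S$-bit $(\varepsilon,\delta)$-verifier or evaluator uses $N$ simulations in expectation on $G\equiv1$. Then, for every $\eta\in(0,1)$,*

$$N\ge2^{-12}\eta^2\,\Phi_{\varepsilon/(1-\eta)}(S,\delta).$$

Appendix A.2 gives the proof. It extracts from the machine a set $T$ with $\Lambda(T)=O(SN/\eta^2)$. Outside $T$, the machine gains confidence at most a constant times faster than by waiting for a bad trajectory to appear. Taking $\delta=0$ gives the answer to our question.

**Corollary 1 (Deterministic certificates).** *Every $S$-bit $(\varepsilon,0)$-evaluator satisfies*

$$SN\ge2^{-12}\eta^2\min\Big\{\sum_{\omega\in T}\frac1{p_\omega}:\ \nu(\Omega\setminus T)\le\frac{\varepsilon}{1-\eta}\Big\}.$$

The proof uses only that an accepting run cannot miss a set $D$ with $\nu(D)>\varepsilon$. It therefore also covers any implementation that stops only when the interval (1) for its sampled tree has width at most $\varepsilon$. That statement holds even when different histories share states.

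### 5.2 Optimality Guarantees

We now let the machine choose actions. Trajectories include their actions, and $p_\omega$ and $P(\omega)$ denote products of transition probabilities. Every rule for choosing actions satisfies (2).

Let $\mathcal F$ be any nonempty family of subsets of $\Omega$, called *certificates*. Its *resistance* is

$$R(\mathcal F)=\min\Big\{\sum_\omega\frac{x_\omega^2}{p_\omega}:\ x\in\operatorname{conv}\{\mathbf 1_A:A\in\mathcal F\}\Big\}.$$

If $\Omega$ is the edge set of a network with conductances $p_\omega$, and $\mathcal F$ consists of the paths between two terminals, this is the usual effective resistance.

**Theorem 2 (Resistance bound).** *Suppose an $S$-bit machine halts after $N$ simulations in expectation, and every halting run samples all elements of some member of $\mathcal F$. Then*

$$SN\ge R(\mathcal F)/576.$$

Appendix A.3 proves the theorem and the next two corollaries.

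**Corollary 2 (Root-action certification).** *Suppose a machine returns a robustly optimal root action with certainty, for every $G$. Fix $G$ with a unique optimal root action $a^*$, and let $v$ be the largest robust value of another root action. Let $\Omega^*$ be the trajectories that start with $a^*$. For any admissible model $P$, put $w_\omega=P(\omega)G(\omega)$. Then, for every $D\subseteq\Omega^*$ on which $w$ is not identically zero,*

$$SN\ge\frac{\big(v-\sum_{\omega\in\Omega^*\setminus D}w_\omega\big)_+^2}{576\sum_{\omega\in D}p_\omega w_\omega^2}.$$

For example, suppose $a^*$ leads to $n$ equally likely trajectories with no further decisions, and the nominal model is admissible. Then $SN\ge v^2n^2/576$, even when $a^*$ wins by a constant margin.

**Corollary 3 (Random queries).** *Suppose a machine computes a total or partial Boolean function $f$ with zero error from pairs $(i,z_i)$, with $i$ independent and uniform on $\{1,\dots,n\}$. If $f$ has sensitivity $s$ and certificate complexity $c$ at the input $z$, then on that input*

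$$SN\ge\max\{ns,\ c^2\}/576.$$

The first term recovers the bound of Raz and Zhan. The second can be much larger. Deciding whether $z$ has at least $2n/3$ ones or at most $n/3$ ones has sensitivity zero for $n>3$, yet requires $SN=\Omega(n^2)$.

## 6 Algorithm

Algorithm 1 collects a prescribed set $T$. It admits targets one at a time and remembers only those still missing. Admission pauses when their total age would exceed $k^2$.

**Algorithm 1: COLLECT$(T,k)$**

1. List $T$ as $\omega_1,\dots,\omega_n$ in order of nonincreasing probability. Set $i=0$ and $M=\emptyset$.
2. While $i<n$ or $M\ne\emptyset$:
   - Let $w=\sum_{j\in M}(i-j+1)$.
   - If $i<n$ and $w+|M|+1\le k^2$, increase $i$ by one and add it to $M$.
   - Otherwise simulate once. If the result is $\omega_j$ with $j\in M$, remove $j$ from $M$.

The verifier runs COLLECT and then makes $\lceil\ln(1/\delta)/\kappa_\varepsilon(T)\rceil$ further simulations. It accepts if every observed return equals $1$. The evaluator instead buffers returns and passes them to the robust Bellman recursion in depth-first order.

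**Theorem 3 (Matching procedures).** *Fix a policy.*

*(a) Let $\mathcal P$ be arbitrary, let $S\ge C\ln(2\Lambda(\Omega))$, and let $T$ attain (3). There is an $S$-bit $(\varepsilon,\delta)$-verifier with*

$$N\le C\left(\frac{\Lambda(T)}S+\lambda(T)\ln S+\frac{\ln(1/\delta)}{\kappa_\varepsilon(T)}\right).$$

*(b) Let $\mathcal P$ be history-rectangular, with at most $n$ successors per node. For $\xi\in(0,1)$, put $b=\lceil\log_2(H/\xi+2)\rceil$ and $J=1+\lfloor\log_2\lambda(\Omega)\rfloor$. If $S\ge Cb(Hn+J)$, then for every $T$ there is an $S$-bit $(\nu(\Omega\setminus T)+\xi,\,0)$-evaluator which, on every $G$, has*

$$N\le C\ln S\left(\frac{Jb\,\Lambda(T)}S+\lambda(T)\right).$$

Appendix A.4 gives the proof. These procedures show that the lower bounds are tight in the model of Section 4. They treat $T$ as part of the program, and we do not address the computational cost of choosing it.

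## 7 Results

The results in this section are analytic.

**Scalability with state-space size.** Consider one transition with $n$ equally likely successors. Fix $\varepsilon\in(0,1/4]$, and let $C\ln n\le S\le n/\ln n$.

Without uncertainty, either $|T|\ge(1-\varepsilon)n$ or $\kappa_\varepsilon(T)\in(\varepsilon,1]$. Under a total-variation (TV) ball of radius $\rho>2\varepsilon$, we have $\kappa_\varepsilon(T)=\kappa_{2\varepsilon}(T)=1/n$ unless $T=\Omega$. Theorems 1 and 3(a) give the optimal cost of verification, up to constants depending on $\varepsilon$:

| Uncertainty set | Simulations |
|---|---|
| Nominal model only | $\min\{\ln(1/\delta),\ n^2/S\}$ |
| TV ball with $\rho>2\varepsilon$ | $\min\{n\ln(1/\delta),\ n^2/S\}$ |

With polylogarithmic memory, a deterministic certificate therefore takes nearly quadratically many simulations in the number of successors.

**Combining the two kinds of guarantee.** The best $T$ can be neither empty nor a full certificate. Let $\omega_0$ have probability $1/m$, with the remaining mass spread evenly over $n$ trajectories. Let nature either leave $p$ unchanged or mix it equally with the point mass at $\omega_0$.

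For fixed $\varepsilon\le1/4$ and $m\ge2$, the choice $T=\emptyset$ costs at least $m\ln(1/\delta)$ in (3). A full certificate costs at least $n$. The choice $T=\{\omega_0\}$ costs only $O(m+\ln(1/\delta))$.

**Scalability with planning horizon.** Suppose each of the $d=H-1$ transitions has a strictly positive nominal law $\mu$ on a fixed finite set of outcomes. At every history, nature may choose any law in a compact convex set $\mathcal Q$. Write $\mathsf C(q)=\sum_iq_i\ln(1/\mu_i)$ for the cross-entropy.

**Theorem 4 (Exact exponent).** *Fix $\varepsilon\in(0,1)$ and $\sigma>0$. With $S=\lceil e^{\sigma d}\rceil$ bits, the least worst-case expected number of simulations of an $(\varepsilon,0)$-evaluator is*

$$\exp\Big(d\max_{q\in\mathcal Q}\big[\mathsf C(q)+(\mathsf H(q)-\sigma)_+\big]+o(d)\Big).$$

*The smallest $T$ with $\nu(\Omega\setminus T)\le\varepsilon$ has $\exp(d\max_{\mathcal Q}\mathsf H+o(d))$ elements.*

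Appendix A.5 gives the proof. Additional memory stops improving the exponent at

$$\sigma^*=\max_{\mathcal Q}(\mathsf C+\mathsf H)-\max_{\mathcal Q}\mathsf C.$$

In a nominal model, $\sigma^*$ equals the exponent of the tree size. Storing exponentially less than the tree then costs exponentially more simulations.

Under uncertainty, $\sigma^*<\max_{\mathcal Q}\mathsf H$ exactly when $\mathsf C$ and $\mathsf H$ have no common maximizer. An exponentially small fraction of the tree's memory then suffices at no cost in the exponent. For instance, take $\mu=(0.7,0.2,0.1)$ and TV radius $0.2$. The two maximizers are $(0.5,0.2,0.3)$ and $(0.5,0.25,0.25)$.

## 8 Conclusion

A planner can discard its search tree and keep a deterministic guarantee. The product of memory and simulations then grows by about $1/p_\omega$ for each trajectory in the cheapest certifying tree, and no compression scheme avoids this. For verification with a positive failure probability, it is essentially optimal to pay this price on one set of trajectories and test the others statistically.

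Our model reveals returns only through simulation. Planners that can look up a named trajectory, or that exploit shared states, may do better. The upper bound for evaluating arbitrary returns uses rectangularity, and we do not claim that Theorem 2 is tight for every certificate family.

## Appendix A. Mathematical Analysis and Proofs

### A.1 The Avoidance Lemma

Fix a machine and a return function. Let $\alpha(D)$ be the probability that the machine accepts without sampling any element of $D$. Both lower bounds follow from the next lemma.

**Lemma 1 (Avoidance).** *Suppose an $S$-bit machine halts after $N$ simulations in expectation and accepts with probability at least $5/6$. Choose any numbers $a_\omega\in(0,1/2]$. There are numbers $b_\omega\ge0$ with*

$$\sum_\omega\frac{a_\omega b_\omega}{p_\omega}\le12SN,\qquad b_\omega=0\ \text{ if }4Np_\omega\le a_\omega,\tag{4}$$

*such that the following holds. For every $D\subseteq\Omega$ there are, on some probability space, a random set $D'\subseteq D$ and an event $F$ with $\Pr(F)\ge1/2$, satisfying*

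$$\Pr(\omega\notin D')\le3a_\omega+b_\omega\qquad(\omega\in D),\tag{5}$$

$$\mathbb E\Big[\mathbf 1_F\ln\frac1{\alpha(D')}\Big]\le\ln2+16N\sum_{\omega\in D}p_\omega\ln\frac3{a_\omega}.\tag{6}$$

The idea is to generate a run from coarse time scales to fine ones, reusing a single random number for all decisions about whether $\omega$ appears. The trajectory then tends to be absent throughout, except where the memory state carries information about it.

*Proof.* The case $N=0$ is trivial, so assume $0<N<\infty$.

**Step 1: Independent offers.** Let $L$ be a power of two and put $\gamma=4N/L$. Take $L$ large enough that $e^\gamma\le4/3$ and $\gamma p_\omega\le a_\omega$ for all $\omega$. In each integer slot $t\in(-2L,2L]$, *offer* each $\omega$ independently with probability $\gamma p_\omega$.

We simulate the machine during slots $1,\dots,L$. It is frozen in all other slots and after halting. In state $m$, let $r_\omega=\sum_{m'}K(m;\omega,m')$. Keep each offered $\omega$ independently with probability $r_\omega/(p_\omega(1+\gamma r_\omega))$, which is at most one by (2). If exactly one trajectory is kept, make the machine's transition conditional on that trajectory. Otherwise do nothing.

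The probability that only $\omega$ is kept equals

$$\frac{\gamma r_\omega}{\prod_{\omega'}(1+\gamma r_{\omega'})}.$$

Hence each step has the correct law, and an active slot produces a step with probability at least $\gamma e^{-\gamma}$. Without the cutoff at $L$, halting would take at most $Ne^\gamma/\gamma\le L/3$ slots in expectation.

Write $M_t$ for the state after slot $t$. Markov's inequality shows that $M_L$ is accepting with probability at least $5/6-1/3=1/2$. Moreover, for every set $E$,

$$\Pr(M_L\text{ accepts and no element of }E\text{ is offered in slots }1,\dots,L)\le\alpha(E).\tag{7}$$

**Step 2: Dividing the memory among trajectories.** Call $\omega$ *rare* if $4Np_\omega\le a_\omega$, and *common* otherwise. Let $\ell_\omega$ be the largest power of two not exceeding $\min\{L,a_\omega/(\gamma p_\omega)\}$. For common $\omega$,

$$a_\omega/2<\gamma p_\omega\ell_\omega\le a_\omega.\tag{8}$$

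Order $\Omega$ by nonincreasing $\ell_\omega$. For $t\in(-L,2L]$, let $Y_\omega(t)$ indicate that $\omega$ is offered during $(t-\ell_\omega,t]$. Let $\mathcal G_\omega(t)$ consist of

- all offers and states up to time $t-\ell_\omega$, and
- the offers up to time $t$ of the trajectories preceding $\omega$.

Then $Y_\omega(t)$ is independent of $\mathcal G_\omega(t)$. Define

$$i_\omega(t)=\mathsf I\big(Y_\omega(t);M_t\mid\mathcal G_\omega(t)\big)=\mathsf I\big(Y_\omega(t);M_t,\mathcal G_\omega(t)\big).$$

If $\omega'$ immediately follows $\omega$, then $\mathcal G_{\omega'}(t)$ determines both $\mathcal G_\omega(t)$ and $Y_\omega(t)$. Therefore

$$i_\omega(t)\le\mathsf H(M_t\mid\mathcal G_\omega(t))-\mathsf H(M_t\mid\mathcal G_{\omega'}(t)).$$

Telescoping gives $\sum_\omega i_\omega(t)\le S\ln2$. Also, $i_\omega(t)=0$ for $t\le0$.

Set $b_\omega=\ell_\omega^{-1}\sum_{t=1}^{2L}i_\omega(t)$ for common $\omega$, and $b_\omega=0$ for rare $\omega$. By (8),

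$$\sum_\omega\frac{a_\omega b_\omega}{p_\omega}\le2\gamma\cdot2L\cdot S\ln2=16(\ln2)SN\le12SN.$$

This proves (4). These numbers do not depend on $D$.

**Step 3: Generating a run from the top down.** Fix $D$ and a shift $\theta\in\{0,\dots,L-1\}$. The window $(\theta-L,\theta+L]$ contains slots $1,\dots,L$. Halve it repeatedly down to single slots, and call the window and all resulting intervals *blocks*.

For a block $B=(s,t]$, let $Z_B$ consist of $M_s$, $M_t$, and the offers during $B$ of all $\omega\in D$ with $\ell_\omega>|B|$. For $\omega\in D$ with $\ell_\omega=|B|$, put $Y_{B,\omega}=Y_\omega(t)$. Let $Y_B$ be the vector of these indicators, in the order of Step 2. Define

$$\beta_{B,\omega}=\Pr(Y_{B,\omega}=1\mid Z_B,\text{ the earlier coordinates of }Y_B).$$

Let $X$ be the collection of all $Z_B$ and $Y_B$, and let $\mathbb P_\theta$ be its law.

We can generate $X$ as follows. First draw $Z_B$ for the whole window. Then process the blocks in order of decreasing length:

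1. Set $Y_{B,\omega}=\mathbf 1\{U_{B,\omega}\le\beta_{B,\omega}\}$, one coordinate at a time, using independent uniform variables $U_{B,\omega}$.
2. If $B$ has halves $B'$ and $B''$, draw $(Z_{B'},Z_{B''})$ from its conditional law given $(Z_B,Y_B)$, using fresh randomness.

To see that this produces $\mathbb P_\theta$, condition on $M_s$ and $M_t$. By the Markov property, the offers and states inside $B$ are then independent of those outside $B$. Everything generated before $B$ is processed is a function of $Z_B$ and the outside. Conditioning on $Z_B$ is therefore equivalent to conditioning on everything generated so far.

**Step 4: Reusing randomness.** Now modify the procedure. For each common $\omega\in D$, use a single uniform variable $U_\omega$ in place of all the $U_{B,\omega}$. Call the resulting law $\mathbb Q_\theta$.

A block and its ancestors use each $U_\omega$ at most once, since their lengths are distinct. This has two consequences:

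- Each pair $(Z_B,Y_B)$ keeps its original law. In particular, all conditional laws used by the procedure are defined almost surely.
- For common $\omega$, the variable $\beta_{B,\omega}$ is independent of $U_\omega$.

Let $F$ be the event that the final state is accepting. By the first consequence, $\Pr(F)\ge1/2$.

Let $O$ be the set of $\omega\in D$ with $Y_{B,\omega}=1$ for some $B$. There are $2L/\ell_\omega$ blocks of length $\ell_\omega$, and each has

$$q_\omega:=\Pr(Y_{B,\omega}=1)\le\gamma p_\omega\ell_\omega\le a_\omega.$$

A union bound gives

$$\Pr(\omega\in O)\le8Np_\omega.\tag{9}$$

For rare $\omega$, this is at most $2a_\omega$. For common $\omega$, membership in $O$ requires either $U_\omega\le2a_\omega$, or $2a_\omega<U_\omega\le\beta_{B,\omega}$ for some $B$. Hence

$$\Pr(\omega\in O)\le2a_\omega+\sum_B\mathbb E(\beta_{B,\omega}-2a_\omega)_+.$$

For Bernoulli laws, the variational formula for relative entropy gives

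$$\mathrm{KL}(\beta\Vert q)\ge\beta-\ln(1+(e-1)q)\ge\beta-2q.$$

Let $t_B$ be the right endpoint of $B$. Since relative entropy is also nonnegative,

$$\mathbb E(\beta_{B,\omega}-2a_\omega)_+\le\mathbb E\,\mathrm{KL}(\beta_{B,\omega}\Vert q_\omega)=\mathsf I(Y_{B,\omega};Z_B,\text{ earlier coordinates})\le i_\omega(t_B).$$

The last inequality is data processing in the original process. There, $(M_{t_B},\mathcal G_\omega(t_B))$ determines $Z_B$ and the earlier coordinates.

Now choose $\theta$ uniformly. A given $t$ is the right endpoint of a block of length $\ell_\omega$ with probability at most $1/\ell_\omega$. After averaging over $\theta$, every $\omega\in D$ satisfies $\Pr(\omega\in O)\le2a_\omega+b_\omega$.

Let $W$ contain each $\omega\in D$ with probability $a_\omega$, independently of everything else. Set $D'=D\setminus(O\cup W)$. This proves (5).

**Step 5: Probability under the original machine.** Condition on $\theta$ again. Given the reused variables $U_\omega$, the modified procedure differs from the original only in making the indicators of common trajectories deterministic functions of the past. Let $h_2$ be binary entropy. Convexity, the chain rule and Jensen's inequality give

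$$\mathrm{KL}(\mathbb Q_\theta\Vert\mathbb P_\theta)\le\sum_{\substack{\omega\in D\\\text{common}}}\sum_B\mathbb E\,h_2(\beta_{B,\omega})\le\sum_{\substack{\omega\in D\\\text{common}}}\frac{2L}{\ell_\omega}h_2(\gamma p_\omega\ell_\omega)\le8N\sum_{\omega\in D}p_\omega\ln\frac{2e}{a_\omega}.$$

Here we used (8), monotonicity of $h_2$ on $[0,1/2]$, and $h_2(u)\le u\ln(e/u)$.

Next, compare the conditional law of $O\cup W$ given $X$ with the law of $W$. Using (9),

$$\mathsf I(X;D')\le\mathbb E\sum_{\omega\in O}\ln\frac1{a_\omega}\le8N\sum_{\omega\in D}p_\omega\ln\frac1{a_\omega}.$$

Revealing $\mathbf 1_F$ adds at most $\ln2$ to this mutual information. Since $2e<9$,

$$\mathbb E\,\mathrm{KL}\big(\operatorname{law}(X\mid D',\mathbf 1_F)\,\Vert\,\mathbb P_\theta\big)=\mathrm{KL}(\mathbb Q_\theta\Vert\mathbb P_\theta)+\mathsf I(X;D',\mathbf 1_F)\le\ln2+16N\sum_{\omega\in D}p_\omega\ln\frac3{a_\omega}.$$

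On $F$, the conditional law on the left is concentrated on transcripts that accept and offer no element of $D'$. By (7), these have $\mathbb P_\theta$-probability at most $\alpha(D')$. The relative entropy is therefore at least $\ln(1/\alpha(D'))$ on $F$, and it is nonnegative elsewhere. Averaging over $\theta$ proves (6). ∎

### A.2 Proof of Theorem 1

Consider a verifier on $G\equiv1$. For any set $E$, the return function $1-\mathbf 1_E$ has value $1-\nu(E)$. Runs that avoid $E$ have the same probability under both return functions. Hence

$$\nu(E)>\varepsilon\quad\Longrightarrow\quad\alpha(E)\le\delta.\tag{10}$$

Apply Lemma 1 with $a_\omega=a=\eta/16$, and let $T=\{\omega:b_\omega>a\}$. By (4),

$$\frac{\Lambda(T)}S\le\frac{12N}{a^2}=\frac{3072N}{\eta^2},\qquad\lambda(T)\le\frac{4N}a=\frac{64N}\eta.$$

Suppose $D$ is disjoint from $T$ and $\nu(D)>\varepsilon/(1-\eta)$. Choose $P\in\mathcal P$ with $(1-\eta)P(D)>\varepsilon$. By (5),

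$$\mathbb E\,P(D\setminus D')\le4aP(D)=\eta P(D)/4.$$

Markov's inequality gives $P(D')\ge(1-\eta)P(D)>\varepsilon$ with probability at least $3/4$. With probability at least $1/4$, the event $F$ holds as well. Combining (6) and (10),

$$\tfrac14\ln(1/\delta)\le\ln2+16Np(D)\ln(48/\eta).$$

If $\delta=0$, this is impossible, so no such $D$ exists. Otherwise $\ln2\le\frac18\ln(1/\delta)$. In both cases,

$$\frac{\ln(1/\delta)}{\kappa_{\varepsilon/(1-\eta)}(T)}\le128N\ln(48/\eta)\le\frac{496N}{\eta^2}.$$

The three terms of (3) sum to at most $3632N/\eta^2\le2^{12}N/\eta^2$. ∎

### A.3 Proofs of Theorem 2 and Its Corollaries

*Proof of Theorem 2.* Regard every halting state as accepting. Let $x^*$ attain $R=R(\mathcal F)$, and let $D$ be its support. Apply Lemma 1 with $a_\omega=x^*_\omega/12$ on $D$ and $a_\omega=1/2$ elsewhere.

By (6), $\alpha(D')>0$ almost surely on $F$. On this event we can therefore choose $A\in\mathcal F$ disjoint from $D'$. The vector $x_\omega=\Pr(\omega\in A\mid F)$ lies in the convex hull defining $R$. By (5), for $\omega\in D$,

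$$x_\omega\le2(3a_\omega+b_\omega)=x^*_\omega/2+2b_\omega.$$

First-order optimality of $x^*$, followed by (4), gives

$$R\le\sum_\omega\frac{x^*_\omega x_\omega}{p_\omega}\le\frac R2+24\sum_\omega\frac{a_\omega b_\omega}{p_\omega}\le\frac R2+288SN.\qquad∎$$

*Proof of Corollary 2.* Let $\mathcal F$ be the family of sets sampled by halting runs, and take $A\in\mathcal F$. Set the returns on $\Omega^*\setminus A$ to zero. The same run is still possible, so $a^*$ must still be optimal. The other root actions keep their values, so the new value of $a^*$ is at least $v$.

Under the model $P$, every policy gives $\omega$ probability at most $P(\omega)$. Therefore $\sum_{\omega\in A\cap\Omega^*}w_\omega\ge v$. It follows that every $x$ in the convex hull satisfies

$$\sum_{\omega\in D}w_\omega x_\omega\ge v-\sum_{\omega\in\Omega^*\setminus D}w_\omega.$$

Cauchy–Schwarz and Theorem 2 finish the proof. ∎

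*Proof of Corollary 3.* Take $p_i=1/n$, and let $\mathcal F$ consist of the coordinate sets that force the value $f(z)$. Every halting run samples such a set. Each of them contains all $s$ sensitive coordinates and has at least $c$ elements. Thus every $x$ in the convex hull satisfies $n\sum_ix_i^2\ge ns$ and $n\sum_ix_i^2\ge(\sum_ix_i)^2\ge c^2$. ∎

### A.4 Proof of Theorem 3

**Lemma 2 (Collection).** *For an integer $k\ge3$, COLLECT uses at most $(|T|+1)2^{3k}$ states. It halts only after sampling all of $T$, and its expected number of simulations is at most*

$$6\Lambda(T)/k+(4+\ln2k)\lambda(T).$$

*Proof.* Each target is admitted once and removed only when sampled, which proves the halting claim.

The ages $i-j+1$, for $j\in M$, are distinct positive integers with sum at most $k^2$. The number of such sets is at most

$$e^k\prod_{u\ge1}(1+e^{-u/k})\le e^{2k}\le2^{3k}.$$

The same constraint gives $|M|\le\sqrt2k$, so $|M|+1\le2k$.

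Write $p_i=p_{\omega_i}$, put $1/p_0=0$, and consider the nonnegative potential $w/p_i$. Advancing to $i$ raises it by at most

$$2k/p_i+k^2(1/p_i-1/p_{i-1}).$$

Its total increase is therefore at most $2k\Lambda(T)+k^2\lambda(T)$.

While $i<n$, a simulation occurs only when $w>k^2-2k\ge k^2/3$. It lowers the potential in expectation by

$$\sum_{j\in M}\frac{p_j}{p_i}(i-j+1)\ge w\ge k^2/3.$$

Summing these expected decreases shows that at most $6\Lambda(T)/k+3\lambda(T)$ simulations occur, in expectation, before $i=n$.

At that point fewer than $2k$ targets are missing. When $u$ are missing, the expected wait for the next is at most $\lambda(T)/u$. The remainder thus costs at most $(1+\ln2k)\lambda(T)$. ∎

*Proof of part (a).* The verifier of Section 6 always accepts $G\equiv1$. If $V(G)<1-\varepsilon$, then $D=\{\omega:G(\omega)<1\}$ has $\nu(D)>\varepsilon$. If $D$ meets $T$, rejection is certain. Otherwise $p(D)\ge\kappa_\varepsilon(T)$, and the final simulations all miss $D$ with probability at most $\delta$.

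Since $T$ is optimal and $\Phi_\varepsilon(S,\delta)\le2\Lambda(\Omega)$, the counter needs $O(\ln(2\Lambda(\Omega)))$ bits. Lemma 2 with $k=\lfloor S/6\rfloor$ gives the claimed memory and simulation bounds. ∎

*Proof of part (b).* Compute $V(G\mathbf 1_T)$ by a depth-first robust Bellman recursion. Round every return and every backup down to a multiple of $\xi/H$. Backups are monotone and commute with adding constants, so the result $\widetilde V$ satisfies

$$V(G\mathbf 1_T)-\xi\le\widetilde V\le V(G\mathbf 1_T).$$

By (1), the interval $[\widetilde V,\ \widetilde V+\xi+\nu(\Omega\setminus T)]$ contains $V(G)$. Pending child values occupy at most $Hnb$ bits. The current trajectory takes $O(J)$ bits to identify, because $|\Omega|\le\lambda(\Omega)$.

It remains to supply the returns on $T$ in depth-first order. Divide $T$ into at most $J$ classes according to $2^{-j-1}<p_\omega\le2^{-j}$. Give each class a buffer of $k=\lfloor S/(2Jb)\rfloor$ entries. Each entry holds a rounded return or an empty mark.

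Split each class, in depth-first order, into groups of $k$, with the last possibly smaller. When the recursion first reaches a group, clear that class's buffer and simulate until all returns in the group are stored.

A group in class $j$ costs at most $2^{j+1}(1+\ln k)$ expected simulations. A class of size $n_j$ has at most $n_j/k+1$ groups. Summing over the nonempty classes gives

$$N\le(1+\ln k)\big(2\Lambda(T)/k+4\lambda(T)\big).\qquad∎$$

### A.5 Proof of Theorem 4

**Lower bounds.** Choose $\eta$ so that $\varepsilon'=\varepsilon/(1-\eta)<1$. Fix $q\in\mathcal Q$, and let $P$ be the model that uses $q$ at every history. By the law of large numbers, there is a set of trajectories with $P$-probability $1-o(1)$ on which

$$P(\omega)=e^{-d\mathsf H(q)+o(d)},\qquad p_\omega=e^{-d\mathsf C(q)+o(d)}.$$

Any $T$ with $\nu(\Omega\setminus T)\le\varepsilon'$ contains trajectories from this set with total $P$-mass at least $1-\varepsilon'-o(1)$. Consequently,

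$$|T|\ge e^{d\mathsf H(q)-o(d)},\qquad\lambda(T)\ge e^{d\mathsf C(q)-o(d)},\qquad\Lambda(T)\ge e^{d(\mathsf C(q)+\mathsf H(q))-o(d)}.$$

Apply Theorem 1 with $\delta=0$, and maximize over $q$.

**Upper bounds.** Let $n$ be the number of outcomes. Take $T$ to be the trajectories whose empirical outcome law is within $d^{-1/4}$ of $\mathcal Q$ in the maximum norm. Along every trajectory, the average of nature's chosen laws lies in $\mathcal Q$ by convexity. The Azuma–Hoeffding inequality therefore gives

$$\nu(\Omega\setminus T)\le2n\,e^{-\sqrt d/2}.$$

There are at most $(d+1)^n$ empirical laws. An empirical law $q$ is shared by at most $e^{d\mathsf H(q)}$ trajectories, each of nominal probability $e^{-d\mathsf C(q)}$. By continuity of $\mathsf H$ and $\mathsf C$,

$$|T|\le e^{d\max_{\mathcal Q}\mathsf H+o(d)},\qquad\lambda(T)\le e^{d\max_{\mathcal Q}\mathsf C+o(d)},\qquad\Lambda(T)\le e^{d\max_{\mathcal Q}(\mathsf C+\mathsf H)+o(d)}.$$

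Apply Theorem 3(b) with $\xi=\varepsilon/2$. Its memory condition holds for large $d$, and $J$, $b$ and $\ln S$ are all $O(d)$. The resulting exponent is

$$\max\Big\{\max_{\mathcal Q}\mathsf C,\ \max_{\mathcal Q}(\mathsf C+\mathsf H)-\sigma\Big\}=\max_{q\in\mathcal Q}\big[\mathsf C(q)+(\mathsf H(q)-\sigma)_+\big].\qquad∎$$
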